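# On the Price of Nuisance Parameters in Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal inference tests a composite hypothesis by rejecting all of its members at once, and it becomes very conservative as the dimension grows. This manuscript measures the loss in observations and determines how much of it is avoidable. Suppose some test has both error probabilities at most $1/4$ with $n$ observations. We show that a split likelihood ratio test does as well with $O(n\sqrt\Lambda)$ observations, where $\Lambda\ge1$ bounds, with high probability, the held-out log-likelihood regret of an initial estimator at that sample size. The null hypothesis is arbitrary and no regularity condition is used, but the numerator depends on the null parameter and may lie outside the model. Averaging such statistics over all splits needs only $O(n)$ observations, in every model. In the $d$-dimensional Gaussian location model, the worst-case loss of a single split is of order exactly $\sqrt d$. With the usual numerator, which does not depend on the null parameter, and a fixed held-out fraction, it is of order $d$, with or without averaging. The results concern sample size up to constants and do not address computation.

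*Keywords—* Universal Inference, Nuisance Parameters, Sample Complexity, Sample Splitting, PAC-Bayes Bound, E-values

## 1 Introduction

Much of the appeal of universal inference (Wasserman et al., 2020) comes from its treatment of composite hypotheses. Let $\{P_\theta:\theta\in\Theta\}$ be a model with densities $p_\theta$. Split IID observations into a training part $D_1$ and a held-out part $D_2$, fit a density $\widehat p$ on $D_1$, and reject $\Theta_0\subseteq\Theta$ when

$$\inf_{\theta\in\Theta_0}\ \sum_{i\in D_2}\log\frac{\widehat p(Z_i)}{p_\theta(Z_i)}>\log(1/\alpha).\tag{1}$$

This test has level $\alpha$ for every $\Theta_0$ and every sample size. Inverting it gives a confidence set for any functional of $\theta$.

The cost of this generality grows with the dimension. Tse and Davison (2022) observed that nuisance parameters make the method highly conservative. Strieder and Drton (2022) and Dunn et al. (2023) quantified its behavior in regular and Gaussian models. Takatsu (2025) showed that coverage can converge to one, traced this to a bias produced by the initial estimator, and removed the bias in smooth models under a product condition on two estimation errors. That work suggests that some dependence on the dimension is inevitable, and that devices such as cross-fitting do not reach its cause.

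Positive results on power are available for particular problems. Examples are Gaussian mixtures (Shi and Drton, 2024) and, for related split procedures, the problems in Gerber et al. (2023), Kim and Ramdas (2024), and Takatsu and Kuchibhotla (2025). Pull and Ramdas (2026) improve (1) uniformly by combining the held-out ratios differently. To our knowledge, none of these compares universal inference with the best test of an arbitrary composite hypothesis.

We make that comparison. We retain the product of held-out ratios and the threshold from Markov's inequality, and we let the numerator depend on the parameter being tested. Such dependence is familiar from confidence sets based on betting (Waudby-Smith and Ramdas, 2024) and does not affect validity. The difficulty is power. The infimum in (1) selects $\theta$ after seeing the held-out data, and a union bound over a $d$-dimensional null costs a factor of $d$ in sample size.

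The contributions are the following.

1. From any test on $n$ observations, we construct numerators for which one split loses only the square root of the held-out regret (Theorem 1). This covers nonconvex nulls and irregular models, and it yields short projected confidence sets for functionals.
2. We show that averaging over all splits, with parameter-dependent numerators, loses only a constant factor in every model (Theorem 2).
3. In the Gaussian location model, we prove that the square root cannot be improved with one split. We also prove that, at a fixed held-out fraction, averaging does not reduce the order of the worst-case loss of (1) (Theorem 3).

Several ingredients are known. If the numerator may be refitted after every observation, any test can be reproduced by its Doob martingales under the null distributions (Ramdas et al., 2020; Koning and van Meer, 2025). Theorem 2 combines this fact with the averaging of predictive densities in Barron (1987). Theorem 1 uses the PAC-Bayes change of measure (Catoni, 2007), together with the pairing of a reverse and a forward martingale that Aden-Ali et al. (2023) used for leave-one-out bounds. The new step is to let the numerator depend on $\theta$ through a small simulated sample from $P_\theta$, and to change measure on that sample.

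## 2 Definitions and Main Claims

Throughout, $\Theta$ is arbitrary, the $p_\theta$ are finite-valued densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal Z$, and the observations are IID from a distribution $G$.

**Definition 1.** A *numerator rule* assigns a probability density $\widehat q_\theta$ to each $\theta$ and each training sample. Its *split likelihood ratio* is

$$L_\theta:=\prod_{i\in D_2}\frac{\widehat q_\theta(Z_i)}{p_\theta(Z_i)},$$

with $L_\theta=\infty$ if a denominator vanishes. The rule is *common* if $\widehat q_\theta$ does not depend on $\theta$. A general rule is called *tailored*. An *averaged* ratio $\overline L_\theta$ is a fixed convex combination of split likelihood ratios over several splits of the same data.

Each ratio has expectation at most one under $P_\theta$. Hence $\mathrm{CI}_\alpha:=\{\theta:L_\theta\le1/\alpha\}$ has coverage at least $1-\alpha$, and rejecting when $\inf_{\theta\in\Theta_0}L_\theta>1/\alpha$ has level $\alpha$. The same holds for $\overline L_\theta$.

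**Definition 2.** A measurable $\varphi:\mathcal Z^n\to[0,1]$ is a *benchmark of sample size $n$* for $\Theta_0$ against $G$ if

- **(A1)** $P_\theta^n\varphi\le1/4$ for every $\theta\in\Theta_0$;
- **(A2)** $G^n\varphi\ge3/4$.

**Definition 3.** Suppose one benchmark of sample size $n$ works for $\Theta_0$ against all $P_\theta$ with $\theta\in\Theta_1$. Let $M$ be the least total sample size at which some level $\alpha$ test in a given class has power at least $3/4$ throughout $\Theta_1$. The *price* of the class in the model is the supremum of $M/n$ over all such $(\Theta_0,\Theta_1,n)$.

**Main claims.** The relevant measure of complexity is the *held-out regret*

$$\Lambda(\Theta_0):=\sup_{\theta\in\Theta_0}\ \sum_{i\in D_2}\log\frac{p_\theta(Z_i)}{\widehat p(Z_i)}.$$

This is the negative of the statistic in (1). In a regular $d$-dimensional model containing $G$, it is typically at most of order $d$. The test (1) rejects only when $\Lambda(\Theta_0)<-\log(1/\alpha)$. With $nK$ held-out observations, $K$ large, and a benchmark of sample size $n$, our test rejects whenever

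$$\Lambda(\Theta_0)\le cK^2,$$

apart from an event of probability at most $e^{-cK}$.

For the model $N(\theta,I_d)$, with $\alpha=0.05$, $d\ge100$, and splits that hold out at least a quarter of the data, the prices have the following exact orders.

| | One split | Averaged over splits |
|---|---|---|
| Common numerator | $d$ | $d$ |
| Tailored numerator | $\sqrt d$ | $1$ |

**Scope of this manuscript.** We study power and width, and make no claim of exact coverage. Our numerators need not belong to the model, and the infimum over $\Theta_0$ is no longer a likelihood maximization. The constants in Theorem 1 are not optimized and are too poor for direct use. Conditions (A1) and (A2) are needed only for power, so a miscalibrated benchmark never invalidates the procedure.

**Notation.** We write $Qf=\int f\,dQ$, $Q^n$ for a product measure, and $a\wedge b=\min\{a,b\}$. Densities and numerator rules are jointly measurable in their arguments. Suprema over parameters are assumed measurable.

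## 3 Composite Hypotheses without Regularity Conditions

### 3.1 A Square-root Law for a Single Split

Fix $\varphi:\mathcal Z^n\to[0,1]$ and an integer $K\ge1$, and put $N=nK$. We use $4N$ observations:

- The first $N$ give an arbitrary initial density estimate $\widehat p$, finite and strictly positive, with distribution $\widehat P$.
- The next $2N$ form blocks $X^{(1)},\dots,X^{(K)}\in\mathcal Z^{2n}$.
- The last $N$ form $D_2$.

The numerator is built in three steps.

**Step 1: antisymmetric kernels.** For pairs $w_i=(x_i,y_i)\in\mathcal Z^2$, set

$$\zeta(w_1,\dots,w_n):=1+\tfrac14\{\varphi(x_1,\dots,x_n)-\varphi(y_1,\dots,y_n)\}\in[3/4,5/4].$$

Let $\zeta_i$ be the average of $\zeta$ over the $2^{n-i}$ ways of swapping, or not swapping, the entries of each of $w_{i+1},\dots,w_n$. Then $\zeta_n=\zeta$. Also $\zeta_0=1$, because swapping all pairs changes the sign of $\zeta-1$. Put $s_i:=\zeta_i/\zeta_{i-1}-1$. It equals $(a-b)/(a+b)$, where $a$ and $b$ are the values of $\zeta_i$ before and after swapping $w_i$. Thus $s_i$ changes sign when $w_i$ is swapped, and

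$$|s_i|\le1/4,\qquad \zeta=\prod_{i=1}^n(1+s_i).\tag{2}$$

For $n<k\le2n$, define $S_k(w;w_1,\dots,w_{k-1})$ by the following average. Choose $i\le n$ uniformly, place $w$ in slot $i$, fill the other $n-1$ slots by sampling without replacement from $w_1,\dots,w_{k-1}$, and evaluate $s_i$. Then $|S_k|\le1/4$, $S_k$ is symmetric in $w_1,\dots,w_{k-1}$, and $S_k$ changes sign when $w$ is swapped.

**Step 2: a density ratio for each distribution.** For a distribution $Q$, let $Y',Y_1,\dots,Y_{2n}$ be IID from $Q$, and define

$$f_Q(z):=1+\frac1{10N}\sum_{b=1}^K\sum_{k=n+1}^{2n}\mathbb E_{Y',Y}\,S_k\big((z,Y');(X^{(b)}_l,Y_l)_{l<k}\big).\tag{3}$$

Antisymmetry gives $Qf_Q=1$. Moreover, $|f_Q-1|\le1/40$.

**Step 3: near and far parameters.** Let $\varepsilon=1/(16n)$ and $\omega(y)=e^{-y}-1+y\ge0$. For each $\theta$, put $\ell=\log(p_\theta/\widehat p)$ and

$$\tau:=\min\{t\ge4:P_\theta(\ell>t)\le\varepsilon\},\qquad \lambda:=\frac1{\tau+2},\qquad \kappa:=P_\theta\,\omega(\ell\wedge\tau)+\widehat P(p_\theta=0).\tag{4}$$

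The quantity $\kappa$ is a truncated version of $\mathrm{KL}(P_\theta\|\widehat P)$. With $Q_\theta:=P_\theta(\,\cdot\mid\ell\le\tau)$, define the density

$$\widehat q_\theta\ \propto\ \begin{cases}p_\theta\,f_{Q_\theta},&\kappa\le K/(24000\,n)\quad\text{(near)},\\[2pt] p_\theta\,e^{-\lambda(\ell\wedge\tau)},&\kappa>K/(24000\,n)\quad\text{(far)},\end{cases}\tag{5}$$

taken to be zero where $p_\theta=0$. Given $\varphi$, this rule uses no knowledge of $\Theta_0$ or $G$.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. For every model, every $\Theta_0$, and all $\varphi$ and $G$ satisfying (A1) and (A2), the rule (5) satisfies*

$$\mathbb P_G\Big(\inf_{\theta\in\Theta_0}\log L_\theta<cK-2\ \text{ and }\ \Lambda(\Theta_0)\le cK^2\Big)\le e^{-cK}.$$

*In particular, if $cK>2+\log(1/\alpha)$, the resulting level $\alpha$ test on $4nK$ observations has power at least*

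$$1-e^{-cK}-\mathbb P_G\big(\Lambda(\Theta_0)>cK^2\big).$$

Section S.1 contains the proof. The distribution $G$ need not belong to the model.

Informally, the square root arises as follows. The held-out data supply evidence of order $N/n$ against each fixed null distribution. A near parameter enters (3) only through $O(n)$ simulated draws, so selecting it adaptively costs about $n\,\mathrm{KL}(P_\theta\|\widehat P)$, however many parameters there are. This handles all parameters with divergence below a small multiple of $N/n^2$. A tempered form of the ordinary likelihood ratio handles those with divergence above a large multiple of $\Lambda/N$. The two ranges meet when $N\gtrsim n\sqrt\Lambda$.

The regret can be bounded in any model by the Shtarkov (1987) complexity

$$\mathfrak S_N:=\log\int\sup_{\theta\in\Theta}\prod_{i=1}^Np_\theta(z_i)\,d\mu^N.$$

**Corollary 1.1.** *Suppose $\mathfrak S_N<\infty$ and (A1) holds. There is an initial estimator for which the test has power at least $3/4$ at every $G$ in the model satisfying (A2), provided that $K\ge C_\alpha\sqrt{1+\mathfrak S_N}$. Here $C_\alpha$ depends only on $\alpha$. For a finite model, $O\big(n\sqrt{1+\log|\Theta|}\big)$ observations suffice.*

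**Corollary 1.2.** *Let $\psi:\Theta\to\mathbb R$. Suppose an estimator $\widehat\psi$ based on $n$ observations satisfies $P_\theta^n(|\widehat\psi-\psi(\theta)|>r)\le\delta\le1/4$ for all $\theta$. If $cK>2+\log(1/\alpha)$, there is a single-split universal confidence set on $n+4nK$ observations whose projection $\psi(\mathrm{CI}_\alpha)$ has diameter at most $6r$ with $P_\theta$-probability at least*

$$1-\delta-e^{-cK}-\mathbb P_\theta\big(\Lambda(\Theta)>cK^2\big),\qquad\text{for every }\theta.$$

Both corollaries are proved in Section S.2.

**Remark 1 (A product condition).** Think of $\rho=\sqrt{\Lambda_+/N}$ as the error of the initial estimator. The requirement $\Lambda\le cK^2$ reads $\rho\cdot N^{-1/2}\le\sqrt c/n$. The initial error is thus multiplied by a one-dimensional sampling error. A product of the same two types appears in the bias correction of Takatsu (2025), where it comes from estimating a Hessian. Here no derivative is involved.

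### 3.2 Averaging over Splits

For $u:\mathcal Z^n\to\mathbb R$, let $\mathbb U(u)$ be its average over all ordered $n$-tuples of observations with distinct indices.

**Theorem 2.** *Let $u:\mathcal Z^n\to(0,\infty)$ be measurable and bounded away from zero and infinity, with $P_\theta^nu\le1$ for all $\theta\in\Theta_0$. Given $n+N$ observations, average uniformly over all splits with $n$ training observations. There is a numerator rule such that, for every data set,*

$$\inf_{\theta\in\Theta_0}\log\overline L_\theta\ \ge\ \frac Nn\,\mathbb U(\log u).$$

*Under (A1) and (A2), the choices $u=3^{2\varphi-1}$ and $N=nK$ give*

$$\mathbb P_G\Big(\inf_{\theta\in\Theta_0}\log\overline L_\theta<K/4\Big)\le e^{-K/32}.$$

Section S.3 contains the proof. The lower bound holds for every data set and is free of $\theta$, so no measure of complexity enters.

**Remark 2 (Misspecification).** Theorem 2 permits $\Theta$ to index any class of densities. The null may therefore consist of all distributions in the class whose Kullback–Leibler projection onto a working model lies in a given set. Whenever such a hypothesis has a benchmark, it has an averaged universal test with the same order of sample size. The infimum is then taken over these distributions, rather than over the working model.

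## 4 Illustration — The Gaussian Location Model

Let $P_\theta=N(\theta,I_d)$ with $\theta\in\mathbb R^d$. The following lower bounds allow arbitrary numerator densities.

**Theorem 3.** *Let $d\ge100$.*

*(a) Let $n\ge100\sqrt d$ and $\Theta_0=\{\theta:\|\theta\|^2\ge16\sqrt d/n\}$. There is a benchmark of sample size $n$ against $P_0$. Every single-split test with $|D_2|<n\sqrt d/32$ has power at most $8/d+1.3\sqrt\alpha$ at $P_0$, whatever its numerator rule and training sample size.*

*(b) Let $n\ge1$, $\Theta_0=\{\theta:\theta_1=0\}$ and $\Theta_1=\{\theta:\theta_1=2/\sqrt n\}$. There is a benchmark of sample size $n$ against all of $\Theta_1$. Consider an averaged test on $M$ observations with common numerators, in which every split holds out at least $\eta M$ observations, with $\eta>0$. If $M\le\eta n(d-1)/32$, its power is at most $8/(d-1)+\sqrt\alpha$ at some point of $\Theta_1$.*

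**Corollary 3.1.** *Let $\alpha=0.05$ and $d\ge100$, and restrict attention to splits that hold out at least a quarter of the data. The four prices in the table of Section 2 hold up to universal constant factors.*

Section S.4 contains the proofs. The problem in (a) arises when one seeks an upper confidence bound for $\|\theta\|^2$. The problem in (b) concerns one mean in the presence of $d-1$ nuisance means.

## 5 Summary and Conclusions

The loss of universal inference on composite hypotheses has two separable sources. In the Gaussian model, the worst-case price is of order $d$ as long as the numerator is shared by all null parameters. Tailoring the numerator reduces it to order $\sqrt d$, which is the best possible with one split. Averaging tailored statistics over splits reduces it to a constant. The two upper bounds hold for arbitrary models and nulls, with the held-out regret replacing $d$.

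We have not determined how the price decreases with the number of splits, or with the number of sequentially evaluated blocks. It also remains open when numerators with these guarantees permit efficient optimization over the null.

## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280.
- Dunn, R., Ramdas, A., Balakrishnan, S., and Wasserman, L. (2023). Gaussian universal likelihood ratio testing. *Biometrika*, 110.
- Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.
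- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.
- Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 30.
- Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
- Pull, Y. and Ramdas, A. (2026). Gaffke likelihood ratio test and universal inference. arXiv:2612.37368.
- Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
- Shi, H. and Drton, M. (2024). On universal inference in Gaussian mixture models. arXiv:2407.19361.
- Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23.
- Strieder, D. and Drton, M. (2022). On the choice of the splitting ratio for the split likelihood ratio test. *Electronic Journal of Statistics*, 16.
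- Takatsu, K. (2025). On the precise asymptotics of universal inference. arXiv:2503.14717.
- Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
- Tse, T. and Davison, A. C. (2022). A note on universal inference. *Stat*, 11.
- Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *PNAS*, 117.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*, 86.

---

# Supplement

## S.1 Proof of Theorem 1

We take $c=10^{-7}$ and use Lemmas 5 and 6 from Section S.5. Condition on the observations that define $\widehat p$. Apply Lemma 5 with $R=\widehat P$ and $x=K/10^4$. Its event has probability at least $1-e^{-cK}$.

Work on that event, assume $\Lambda(\Theta_0)\le cK^2$, and fix $\theta\in\Theta_0$. We may assume that $p_\theta(Z_i)>0$ for all $i\in D_2$, since otherwise $L_\theta=\infty$.

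*Far parameters.* By Lemma 6(i), the normalizing constant in (5) is at most $e^{-\lambda\kappa/4}$. Therefore

$$\log L_\theta\ge-\lambda\sum_{i\in D_2}\ell(Z_i)+\frac{N\lambda\kappa}4\ge\lambda\Big(\frac{N\kappa}4-\Lambda(\Theta_0)\Big).$$

Here $N\kappa>K^2/24000$, so $\Lambda(\Theta_0)\le N\kappa/8$. Lemma 6(ii) now gives

$$\log L_\theta\ge\frac{N\lambda\kappa}8\ge\min\Big\{\frac{K^2}{48\cdot24000},\frac K{256}\Big\}\ge cK.$$

*Near parameters.* Write $Q=Q_\theta$. The distribution $P_\theta$ is a mixture that gives weight at least $1-\varepsilon$ to $Q$. Consequently,

$$Q^n\varphi\le\tfrac14+n\varepsilon=\tfrac5{16},\qquad P_\theta f_Q\le1+\varepsilon/40.$$

The first inequality and (A2) show that Lemma 5 applies to $Q$. By Lemma 6(iii),

$$12n\,\mathrm{KL}(Q\|\widehat P)\le24n(\kappa+\varepsilon)\le K/1000+3/2.$$

It follows that

$$\log L_\theta=\sum_{i\in D_2}\log f_Q(Z_i)-N\log P_\theta f_Q\ge\frac K{200}-\frac K{1000}-\frac32-\frac{4K}{10^4}-\frac K{640}\ge\frac K{500}-2.$$

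The event of Lemma 5 does not depend on $\theta$, so both bounds hold simultaneously over $\Theta_0$. ∎

## S.2 Proofs of Corollaries 1.1 and 1.2

**Proof of Corollary 1.1.** Let $\nu$ be the probability density $e^{-\mathfrak S_N}\sup_\theta\prod_ip_\theta(z_i)$ on $\mathcal Z^N$. Let $\widetilde p$ be the average of its $N$ successive conditional densities, given the successive initial segments of the first $N$ observations. For $G$ in the model, with density $g$, convexity and the chain rule give

$$N\,\mathbb E\,\mathrm{KL}(g\|\widetilde p)\le\mathrm{KL}(G^N\|\nu)\le\mathfrak S_N.$$

Form $\widehat p$ by mixing $\widetilde p$ with a fixed strictly positive density, giving the latter weight $1/(2N)$. Then $N\,\mathbb E\,\mathrm{KL}(g\|\widehat p)\le\mathfrak S_N+1$.

Write $\Lambda(\Theta)=A+B$, where

$$A=\sup_{\theta\in\Theta}\sum_{i\in D_2}\log\frac{p_\theta(Z_i)}{g(Z_i)}\ge0,\qquad B=\sum_{i\in D_2}\log\frac{g(Z_i)}{\widehat p(Z_i)}.$$

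Since $\mathbb Ee^A\le e^{\mathfrak S_N}$, we have $\mathbb EA\le\mathfrak S_N$. Since $\mathbb Ee^{-B}\le1$, the negative part of $B$ has mean at most one, and so $\mathbb EB_+\le\mathfrak S_N+2$. Markov's inequality yields

$$\mathbb P_G\big(\Lambda(\Theta_0)>cK^2\big)\le\frac{2(\mathfrak S_N+1)}{cK^2}.$$

Theorem 1 proves the first claim. The second follows from $\mathfrak S_N\le\log|\Theta|$. ∎

**Proof of Corollary 1.2.** Let $\widetilde\psi$ be the estimator evaluated on $n$ additional training observations, and condition on it. Take

$$\varphi=\mathbf 1\{|\widehat\psi-\widetilde\psi|\le2r\},\qquad\Theta_0=\{\theta':|\psi(\theta')-\widetilde\psi|>3r\}.$$

Condition (A1) holds by the triangle inequality. Condition (A2) holds for $G=P_\theta$ whenever $|\widetilde\psi-\psi(\theta)|\le r$, which has probability at least $1-\delta$. When the test of Theorem 1 rejects $\Theta_0$, we have $\psi(\mathrm{CI}_\alpha)\subseteq[\widetilde\psi-3r,\widetilde\psi+3r]$. Since $\Lambda(\Theta_0)\le\Lambda(\Theta)$, the claim follows. ∎

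## S.3 Proof of Theorem 2

Fix $\theta$, and let $u_i(x_1,\dots,x_i)$ be the integral of $u$ over its last $n-i$ arguments under $P_\theta$. Define

$$r_i(z;x_{<i}):=\frac{u_i(x_1,\dots,x_{i-1},z)}{u_{i-1}(x_1,\dots,x_{i-1})}.$$

This function has $P_\theta$-mean one. Let $\widehat q_\theta$ be $p_\theta$ times the average of $r_i(\cdot\,;x_{<i})$ over $i\le n$ and over all orderings $x$ of the training sample.

Fix the data, and let $\pi$ be a uniform permutation of the $n+N$ indices. Jensen's inequality, applied first to the average over splits and then to the average defining $\widehat q_\theta$, gives

$$\log\overline L_\theta\ge\frac Nn\sum_{i=1}^n\mathbb E_\pi\log r_i\big(Z_{\pi(n+1)};Z_{\pi(1)},\dots,Z_{\pi(i-1)}\big).$$

In the $i$th expectation, $\pi(n+1)$ can be replaced by $\pi(i)$. The sum then telescopes to $\mathbb U(\log u)-\log P_\theta^nu$. This is at least $\mathbb U(\log u)$ for $\theta\in\Theta_0$.

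For $u=3^{2\varphi-1}$, convexity gives $u\le(1+8\varphi)/3$, so (A1) implies $P_\theta^nu\le1$ on $\Theta_0$. By Hoeffding (1963), a U-statistic of order $n$ on $n(K+1)$ observations, with kernel in $[0,1]$, falls below its mean by $t$ with probability at most $e^{-2(K+1)t^2}$. Hence $\mathbb U(\varphi)\ge5/8$ with probability at least $1-e^{-K/32}$. On that event, $K\,\mathbb U(\log u)\ge K(\log3)/4\ge K/4$. ∎

## S.4 Proofs of Theorem 3 and Corollary 3.1

We use Theorem 1 of Chen et al. (2015) in the following form. Let $(Z_1,\dots,Z_N)$ be jointly Gaussian with block covariance $T=(T_{ij})$, and suppose $T\preceq p\operatorname{diag}(T_{11},\dots,T_{NN})$. Then, for measurable $h\ge0$,

$$\mathbb E\prod_{i=1}^Nh(Z_i)\le\prod_{i=1}^N\big(\mathbb E\,h(Z_i)^p\big)^{1/p}.\tag{E.1}$$

We also use Chebyshev's bound $\mathbb P(\chi^2_k<k/2)\le8/k$.

**Proof of Theorem 3(a).** The benchmark rejects when $n\|\overline Z\|^2\le d+4\sqrt d$. With $a=n\|\theta\|^2$, this statistic has mean $d+a$ and variance $2d+4a$. By Chebyshev's inequality, the benchmark fails to reject at $\theta=0$ with probability at most $1/8$. For $a\ge16\sqrt d$, it rejects with probability at most $(2d+4a)/(3a/4)^2\le1/4$.

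For the lower bound, condition on the training sample. Let $Z_1,\dots,Z_N$ be the held-out observations, drawn from $P_0$. Put $v=32/(n\sqrt d)$, so that $Nv<1$, $v\le1/4$ and $vd\le0.32$. With an independent $\xi\sim N(0,I_d)$, define

$$\vartheta:=v\sum_{i=1}^NZ_i+\sqrt{v-Nv^2}\,\xi.$$

Then $\vartheta\sim N(0,vI_d)$, so $\mathbb P(\vartheta\notin\Theta_0)=\mathbb P(\chi_d^2<d/2)\le8/d$.

Since $\operatorname{Cov}(Z_i,\vartheta)=vI_d$, given $\vartheta=\theta$ each $Z_i$ has mean $\theta$, and their joint covariance is $(I_N-v\mathbf 1\mathbf 1^\top)\otimes I_d$. This matrix is at most the identity and has diagonal blocks $(1-v)I_d$. Hence (E.1) applies with $p=4/3$.

Let $f=\widehat q_\theta/p_\theta$, and let $R$ be the density of $N(\theta,(1-v)I_d)$ with respect to $P_\theta$. A Gaussian integral gives

$$P_\theta R^3=(1-3v^2+2v^3)^{-d/2}\le e^{3v^2d}.$$

By Hölder's inequality and $P_\theta f=1$, we get $P_\theta(Rf^{2/3})\le e^{v^2d}$. Taking $h=\sqrt f$ in (E.1) yields

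$$\mathbb E\big[L_\vartheta^{1/2}\mid\vartheta\big]\le e^{3Nv^2d/4}\le e^{0.24}<1.3.$$

Rejection requires either $\vartheta\notin\Theta_0$ or $L_\vartheta>1/\alpha$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3(b).** The benchmark rejects when the first coordinate of $\sqrt n\,\overline Z$ exceeds one. Both error probabilities equal $\Phi(-1)<1/4$.

Write null parameters as $(0,\nu)$ with $\nu\in\mathbb R^{d-1}$. The numerators are common, so each nonzero split ratio has a logarithm that is $\eta M$-strongly convex in $\nu$. The same holds for the logarithm of their weighted sum. On the rejection event this sum is nonzero, so it has a unique minimizer $\widehat\nu$, and

$$\overline L_{(0,\nu)}\ge\alpha^{-1}\exp\big(\eta M\|\nu-\widehat\nu\|^2/2\big).$$

Set $\widehat\nu=0$ off that event. Let $A_\nu$ be the event that the test rejects and $M\|\nu-\widehat\nu\|^2\ge(d-1)/4$. Markov's inequality gives $\mathbb P_{(0,\nu)}(A_\nu)\le\alpha e^{-\eta(d-1)/8}$. By the Cauchy–Schwarz inequality,

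$$\mathbb P_{(2/\sqrt n,\nu)}(A_\nu)\le\big\{e^{4M/n}\,\mathbb P_{(0,\nu)}(A_\nu)\big\}^{1/2}\le\sqrt\alpha.$$

Now draw $\nu\sim N(0,I_{d-1}/M)$. Its posterior is Gaussian with covariance $I_{d-1}/(2M)$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. Hence

$$\mathbb P\big(M\|\nu-\widehat\nu\|^2<(d-1)/4\big)\le\mathbb P\big(\chi^2_{d-1}<(d-1)/2\big)\le8/(d-1).$$

The power averaged over this prior is therefore at most $8/(d-1)+\sqrt\alpha$. ∎

**Proof of Corollary 3.1.** Theorem 3 gives the lower bounds of orders $\sqrt d$ and $d$. Every price is at least one, because a level $0.05$ test with power $3/4$ is itself a benchmark. Theorem 2 gives the constant upper bound.

For the other upper bounds, let $\overline Z_1$ and $\overline Z_2$ be the means of $N$ initial and $N$ held-out observations, and take $\widehat p=p_{\overline Z_1}$. Then

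$$\Lambda(\Theta_0)=\frac N2\big\{\|\overline Z_2-\overline Z_1\|^2-\operatorname{dist}(\overline Z_2,\Theta_0)^2\big\},\qquad\frac N2\|\overline Z_2-\overline Z_1\|^2\sim\chi_d^2.$$

Thus Theorem 1 gives power at least $3/4$ with $K=O(\sqrt d)$.

Finally, (A1), (A2) and Pinsker's inequality imply $\operatorname{dist}(\theta,\Theta_0)\ge n^{-1/2}$ for every alternative $\theta$. Since $N\|\overline Z_2-\theta\|^2\sim\chi_d^2$, the same display shows that (1) has power at least $3/4$ when $N$ is a large enough multiple of $nd$. ∎

## S.5 Supporting Lemmas

Write $h_a(s):=s-as^2$ and $t:=1/10$. For $|s|\le1/4$ and $a\in[0.1,0.4]$,

$$\log(1+s)\le h_{0.4}(s),\qquad e^{-th_a(s)}\le1-th_{a+0.1}(s),\qquad e^{th_a(s)}\le1+th_{a-0.1}(s).\tag{E.2}$$

The first inequality follows from $\log(1+s)\le s-s^2/2+s^3/3$. The other two follow from $|h_a(s)|\le1.1|s|$ and $e^x\le1+x+0.6x^2$ for $|x|\le0.1$.

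**Lemma 4.** *Suppose $G^n\varphi-Q^n\varphi\ge7/16$. Let $W_1,\dots,W_{2n},W'_{n+1},\dots,W'_{2n}$ be IID from $G\otimes Q$, and put*

$$\Xi:=\sum_{k=n+1}^{2n}h_{0.1}\big(S_k(W'_k;W_{<k})\big).$$

*Then $\mathbb Ee^{-\Xi/40}\le e^{-1/800}$.*

**Proof.** By convexity, $(1+y/4)^{-1}\le(16-4y)/15$ on $[-1,1]$. Therefore

$$\mathbb E\,\zeta(W_1,\dots,W_n)^{-1}\le19/20\le e^{-1/20}.\tag{E.3}$$

Let $A_k=S_k(W_k;W_{<k})$. Let $\mathcal G_k$ be the $\sigma$-field of events determined by $W_1,\dots,W_{2n}$ that are invariant under permutations of the first $k$ pairs. These $\sigma$-fields decrease in $k$, and $A_k$ is $\mathcal G_{k-1}$-measurable. With all sums over $n<k\le2n$, define

$$\Xi_0=\sum_k\mathbb E[h_{0.4}(A_k)\mid\mathcal G_k],\qquad\Xi_1=\sum_kh_{0.3}(A_k),\qquad\Xi_2=\sum_k\mathbb E[h_{0.2}(A_k)\mid W_{<k}].$$

Conditioning on $\mathcal G_k$ averages over permutations of the first $k$ pairs. Concavity of $h_{0.4}$, together with (2) and (E.2), gives

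$$\mathbb E[h_{0.4}(A_k)\mid\mathcal G_k]\ge\frac1n\operatorname*{avg}_\sigma\sum_{i=1}^nh_{0.4}\big(s_i(W_\sigma)\big)\ge\frac1n\operatorname*{avg}_\sigma\log\zeta(W_\sigma),$$

where $\sigma$ ranges over ordered $n$-tuples of distinct indices at most $k$. There are $n$ values of $k$, so $\Xi_0$ dominates an average of variables distributed as $\log\zeta(W_1,\dots,W_n)$. Jensen's inequality and (E.3) imply

$$\mathbb Ee^{-t\Xi_0}\le e^{-t/20}.$$

Next, (E.2) gives

$$\mathbb E[e^{-th_{0.3}(A_k)}\mid\mathcal G_k]\le\exp\big(-t\,\mathbb E[h_{0.4}(A_k)\mid\mathcal G_k]\big).$$

The terms of $\Xi_0-\Xi_1$ with index larger than $k$ are $\mathcal G_k$-measurable. Conditioning successively on $\mathcal G_{n+1},\dots,\mathcal G_{2n}$ therefore yields $\mathbb Ee^{t(\Xi_0-\Xi_1)}\le1$.

The last inequality of (E.2), applied along the forward filtration, similarly yields $\mathbb Ee^{t(\Xi_1-\Xi_2)}\le1$.

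Given all the $W_k$, the variables $S_k(W'_k;W_{<k})$ are independent, and the $k$th has the law of $A_k$ given $W_{<k}$. The middle inequality of (E.2) then yields $\mathbb Ee^{t(\Xi_2-\Xi)}\le1$.

Finally, write

$$-\Xi=-\Xi_0+(\Xi_0-\Xi_1)+(\Xi_1-\Xi_2)+(\Xi_2-\Xi).$$

Hölder's inequality with four equal exponents gives $\mathbb Ee^{-t\Xi/4}\le e^{-t/80}$, as claimed. ∎

**Lemma 5.** *Fix a distribution $R$ and $x>0$. With probability at least $1-e^{-x}$ over the blocks $X^{(b)}$ and the held-out sample, simultaneously for all $Q$ with $G^n\varphi-Q^n\varphi\ge7/16$,*

$$\sum_{i\in D_2}\log f_Q(Z_i)\ge\frac K{200}-12n\,\mathrm{KL}(Q\|R)-4x.$$

**Proof.** Let $V=(y_1,\dots,y_{2n},y'_{n+1},\dots,y'_{2n})\in\mathcal Z^{3n}$. Let $\pi$ be a bijection from the $N$ pairs $(b,k)$ in (3) to $D_2$. Define

$$\Xi^{(b)}(\pi,V):=\sum_{k=n+1}^{2n}h_{0.1}\Big(S_k\big((Z_{\pi(b,k)},y'_k);(X^{(b)}_l,y_l)_{l<k}\big)\Big).$$

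The same $V$ is used in every block. Write $\mathbb E^Q$ for integration over uniform $\pi$ and independent $V\sim Q^{3n}$, with the data held fixed. Each $\pi(b,k)$ is uniform on $D_2$. Jensen's inequality and $\log(1+s/10)\ge h_{0.1}(s)/10$ therefore give

$$\sum_{i\in D_2}\log f_Q(Z_i)\ge\frac1{10}\,\mathbb E^Q\sum_{b=1}^K\Xi^{(b)}.\tag{E.4}$$

For fixed $(\pi,V)$, the $\Xi^{(b)}$ use disjoint sets of observations and are IID. Let $m(V):=\mathbb E_Ge^{-\Xi^{(1)}/40}$, which does not depend on $\pi$, and put

$$H(\pi,V):=-\frac1{40}\sum_{b=1}^K\Xi^{(b)}(\pi,V)-K\log m(V).$$

The function $H$ is bounded, does not involve $Q$, and satisfies $\mathbb E_Ge^{H(\pi,V)}=1$. By Fubini's theorem and Markov's inequality, $\mathbb E^Re^H\le e^x$ with probability at least $1-e^{-x}$. On this event, the variational inequality for relative entropy gives, for every $Q$,

$$\mathbb E^QH\le\mathrm{KL}(Q^{3n}\|R^{3n})+\log\mathbb E^Re^H\le3n\,\mathrm{KL}(Q\|R)+x.$$

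If $G^n\varphi-Q^n\varphi\ge7/16$, then Jensen's inequality and Lemma 4 give

$$\mathbb E^Q\log m(V)\le\log\mathbb E^Qm(V)\le-1/800.$$

Hence $\mathbb E^Q\sum_b\Xi^{(b)}\ge K/20-120n\,\mathrm{KL}(Q\|R)-40x$. Substituting into (E.4) finishes the proof. ∎

**Lemma 6.** *The quantities in (4) satisfy:*

*(i) $P_\theta e^{-\lambda(\ell\wedge\tau)}\le1-\lambda\kappa/4$;*

*(ii) $\lambda\kappa\ge\min\{\kappa/6,\varepsilon/2\}$;*

*(iii) $\mathrm{KL}(Q_\theta\|\widehat P)\le2\kappa+2\varepsilon$.*

**Proof.** Since $\ell<\infty$, the number $\tau$ is finite, and $\lambda\le1/6$.

(i) We first show that, for all real $y$,

$$e^{-\lambda(y\wedge\tau)}-1-\lambda(e^{-y}-1)\le-\frac\lambda4\,\omega(y\wedge\tau).\tag{E.5}$$

For $y\le\tau$, the left side equals $\omega(\lambda y)-\lambda\omega(y)$. There are three cases.

- If $y\le0$, the power series of $\omega$ gives $\omega(\lambda y)\le\lambda^2\omega(y)$.
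- If $0\le y\le\tau$, the elementary bounds $y^2/(2+y)\le\omega(y)\le y^2/2$ give $\omega(\lambda y)\le\lambda y^2/\{2(\tau+2)\}\le\lambda\omega(y)/2$.
- If $y>\tau$, the left side of (E.5) is at most $-\lambda\tau+\lambda^2\tau^2/2+\lambda\le-\lambda(\tau/2-1)\le-\lambda\tau/4$, and $\omega(\tau)\le\tau$.

This proves (E.5). Integrate it at $y=\ell$ under $P_\theta$, and use $P_\theta e^{-\ell}=1-\widehat P(p_\theta=0)$.

(ii) If $\tau=4$, then $\lambda\kappa=\kappa/6$. If $\tau>4$, minimality gives $P_\theta(\ell\ge\tau)\ge\varepsilon$. Since $\omega(\tau)\ge\tau-1$, we obtain $\lambda\kappa\ge\varepsilon(\tau-1)/(\tau+2)\ge\varepsilon/2$.

(iii) Using $\ell=\omega(\ell)+1-e^{-\ell}$ on $\{p_\theta>0\}$, we have

$$P_\theta\big(\ell\,\mathbf 1\{\ell\le\tau\}\big)=P_\theta\big(\omega(\ell)\mathbf 1\{\ell\le\tau\}\big)+\widehat P(p_\theta=0)+\widehat P(\ell>\tau)-P_\theta(\ell>\tau)\le\kappa.$$

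The inequality holds because $\widehat p\le p_\theta$ on $\{\ell>\tau\}$. With $a=P_\theta(\ell\le\tau)\ge1-\varepsilon\ge1/2$, it follows that

$$\mathrm{KL}(Q_\theta\|\widehat P)\le\kappa/a-\log a\le2\kappa+2\varepsilon.\qquad∎$$
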